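\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cef}{\mathrm{cef}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bg}{\bm{g}}
\newcommand{\be}{\bm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A short proof of the $1/T$ rate for computing the log-concave maximum likelihood estimator}
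\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The log-concave maximum likelihood estimator solves a non-smooth convex optimization problem. Chen, Mazumder and Samworth showed that an accelerated dual averaging algorithm, run on smoothed objectives with increasingly accurate gradients, attains an objective error of order $1/T$ after $T$ iterations, up to logarithmic factors. We give a short, self-contained proof of their main theorem. A single substitution absorbs the momentum, the smoothing and the gradient errors, and turns the algorithm into ordinary dual averaging with exact gradients, whose analysis is one telescoping inequality. We recover the original constants, and for biased gradients we find that one term of the original bound can be deleted. A high-probability bound follows from the same inequality.
\end{abstract}

\section{Introduction}

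Log-concavity is a shape constraint under which a density can be estimated by maximum likelihood, in any dimension and without tuning parameters. \citet{cule2010} showed that the multivariate estimator exists and reduced its computation to a finite-dimensional convex problem. The objective is non-smooth and contains an integral that is costly to evaluate. \citet{chen2024}, henceforth CMS, addressed both difficulties with an algorithm that smooths the objective less, and approximates the integral more finely, as the iterations proceed. Their main result, Theorem~1 of that paper, bounds its expected optimization error.

To state the problem, let $\bm X_1,\ldots,\bm X_n\in\R^d$ be distinct points whose convex hull $C_n$ has volume $\Delta>0$. For $\bphi\in\R^n$ and $\bm\xi\in C_n$, put
\[
\cef[\bphi](\bm\xi):=\min\biggl\{\bm\alpha^\top\bphi:\ \bm\alpha\geq\bm 0,\ \bm 1^\top\bm\alpha=1,\ \sum_{i=1}^n\alpha_i\bm X_i=\bm\xi\biggr\}.
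\]
This is a convex function of $\bm\xi$, and its value at $\bm X_i$ is at most $\phi_i$. Define
\[
f(\bphi):=\frac1n\bm 1^\top\bphi+I(\bphi),\qquad I(\bphi):=\int_{C_n}e^{-\cef[\bphi](\bm\xi)}\,d\bm\xi .
\]
\citet{cule2010} proved that $f$ has a unique minimizer $\bphi^*\in\R^n$, and that the log-concave maximum likelihood estimator (MLE) equals $e^{-\cef[\bphi^*]}$ on $C_n$.

The proof in CMS rests on a lemma quoted from \citet{duchi2012}, which contains the analysis of the accelerated recursion. We replace that analysis with an observation. Contract the current smoothed objective towards the current iterate, and add the gradient error to it as a linear term. The algorithm is then \emph{exactly} unaccelerated, error-free dual averaging on the resulting functions. Moreover, the standard bound for that method, written out for these functions, telescopes to the theorem.

Section~\ref{sec:structure} locates $\bphi^*$ in a box, Section~\ref{sec:algorithm} recalls the algorithm and discusses earlier arguments, and Section~\ref{sec:theory} states the error bounds. All proofs are in Appendix~\ref{sec:proofs}; that of the main theorem, in Appendix~\ref{sec:mainproof}, takes about a page. No result of CMS or of \citet{duchi2012} is used.

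\paragraph{Notation:} The Euclidean inner product and norm are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$, the vector of ones is $\bm 1$, and $P_{\bPhi}$ is the Euclidean projection onto a closed convex set $\bPhi$. A differentiable function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz. Numbered items in CMS refer to the arXiv version dated January 27, 2023.

\section{Locating the solution of the optimization problem}\label{sec:structure}

Let $N:=2n+2nd\log(2nd)$ and $K:=1+d\log N$. The algorithm works in the box
\[
\bPhi:=\bigl[\log\Delta-K,\ \log\Delta+(n-1)K\bigr]^n,
\]
whose diameter we denote by $D$. The next result allows a bound that holds for every $\bphi\in\bPhi$ to be applied at the optimum.

\begin{proposition}\label{prop:box}
We have $I(\bphi^*)=1$ and $\bphi^*\in\bPhi$.
\end{proposition}

CMS obtain this box by adapting an argument of \citet{axelrod2019}, which uses a bound of \citet{carpenter2018} on the level sets of log-concave densities. The geometric idea behind that bound is to shrink a set towards the mode. We apply it once, directly to $C_n$.

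\section{The algorithm for the log-concave MLE}\label{sec:algorithm}

\subsection{Dual averaging on a smoothing sequence}

Let $(\ell_u)$ be a family of smooth approximations to $f$. CMS construct two such families, one by the smoothing of \citet{nesterov2005} and one by averaging $f$ over a ball of radius $u$. Given $u,\eta>0$ and the constant $B_1$ of Assumption~\ref{ass:smooth} below, set
\[
\theta_0:=1,\quad \theta_{t+1}:=\frac{2}{1+\sqrt{1+4/\theta_t^2}},\quad u_t:=\theta_tu,\quad L_t:=\frac{B_1}{u_t},\quad \beta_t:=L_t+\frac{\eta}{\theta_t}.
\]
Algorithm~\ref{alg} is their method with these parameters. We write $\bx_t,\by_t,\bz_t$ for their $\bphi_t^{(x)},\bphi_t^{(y)},\bphi_t^{(z)}$. All three sequences stay in $\bPhi$, by convexity.

\begin{algorithm}[ht]
\caption{The accelerated dual averaging algorithm of CMS}\label{alg}
\begin{algorithmic}[1]
\Require $\bx_0=\bz_0\in\bPhi$, $\bs_0=\bm 0$, number of iterations $T\geq1$
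\For{$t=0,\ldots,T-1$}
\State $\by_t=(1-\theta_t)\bx_t+\theta_t\bz_t$
\State $\bg_t=\nabla\ell_{u_t}(\by_t)+\be_t$ \Comment{an approximate gradient, using $m_t$ grid points}
\State $\bs_{t+1}=\bs_t+\bg_t/\theta_t$
\State $\bz_{t+1}=P_{\bPhi}(\bz_0-\bs_{t+1}/\beta_{t+1})$
\State $\bx_{t+1}=(1-\theta_t)\bx_t+\theta_t\bz_{t+1}$
\EndFor
\State \Return $\bx_T$
\end{algorithmic}
\end{algorithm}

We have made explicit three conventions on which the proof in CMS relies. First, their pseudocode prints $\bs_t$ in the projection step, but the lemma that they apply concerns the update with $\bs_{t+1}$ \citep[equation~(7b)]{duchi2012}. Second, the starting point lies in $\bPhi$, since they bound its distance from $\bphi\in\bPhi$ by $D$. Third, $u$ lies in the range covered by Assumption~\ref{ass:smooth}, as their Corollary~2 requires.

\subsection{Related literature}

The only proof of the main theorem known to us is that of CMS together with \citet{duchi2012}. Following \citet{tseng2008}, it accumulates linearizations of the $\ell_{u_t}$ at the points $\by_t$, and carries the momentum, the smoothing and the errors together through an induction. \citet{ouyang2012} treat these three features in a single recursion for a related algorithm. For a fixed smooth objective, there are simpler accounts of acceleration through online learning. \citet{cutkosky2019} and \citet{joulani2020} use optimistic learners, which give different algorithms. \citet{wang2018} and \citet{yan2025} bound the error by a regret for linear losses plus a term involving differences of gradients, and then cancel that term against part of the regret.

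The idea closest to ours is due to \citet{doikov2020}. They introduce the contracted objective, and the convexity step in~\eqref{eq:twovalues} below is theirs; their method minimizes a regularized contraction by an inner loop. Our Lemma~\ref{lem} is the standard analysis of dual averaging \citep{nesterov2009}, in the `be the leader' form of \citet{kalai2005}; see also \citet{dekel2012} and \citet{mcmahan2017}. Completing a square to control unbiased errors is also standard \citep{lan2012}.

Our contribution is the exact reduction of Algorithm~\ref{alg} to this lemma, with the smoothing and the errors placed inside the contracted function. The elementary inequalities are those of any such analysis, but they are now applied to a method with no momentum and no errors. The proof needs no linear models of the objective, no function values at $\by_t$ and no differences of gradients. For biased gradients, it does not even need the completed square.

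\section{Optimization error of Algorithm~\ref{alg}}\label{sec:theory}

The hypotheses are those of CMS. The grid sizes $m_t$ are deterministic, and $\F_{t-1}$ represents the randomness in iterations $0,\ldots,t-1$, with $\F_{-1}$ trivial. Thus $\bz_t$ is $\F_{t-1}$-measurable and $\be_t$ is $\F_t$-measurable.

\begin{assumption}[Smoothing]\label{ass:smooth}
There are $r,B_0,B_1>0$ such that, whenever $0<v'\leq v\leq r$, the following hold on $\bPhi$:

\noindent(a) $f\leq\ell_v\leq f+B_0vI$;

\noindent(b) $\ell_{v'}\leq\ell_v$;

\noindent(c) $\ell_v$ is convex and $(B_1/v)$-smooth.
\end{assumption}

\begin{assumption}[Gradient error]\label{ass:error}
For some $\sigma>0$ and all $t$, we have $\E(\|\be_t\|^2\mid\F_{t-1})\leq\sigma^2/m_t$.
\end{assumption}

We call the gradients \emph{unbiased} if $\E(\be_t\mid\F_{t-1})=\bm 0$ for all $t$, and write
\[
M_T^{(1)}:=\biggl(\sum_{t=0}^{T-1}m_t^{-1}\biggr)^{1/2},\qquad M_T^{(1/2)}:=\sum_{t=0}^{T-1}m_t^{-1/2}.
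\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:error} hold, and let $u\in(0,r]$ and $\eta>0$. Then, for every $\bphi\in\bPhi$,
\begin{equation}\label{eq:main}
\E f(\bx_T)-f(\bphi)\leq\frac{B_1D^2}{Tu}+\frac{4B_0I(\bphi)u}{T}+\frac{\eta D^2}{T}+\frac{2D\sigma M_T^{(1/2)}}{T}.
\end{equation}
In particular, for $u=(D/2)\sqrt{B_1/B_0}\leq r$ and $\eta=\sigma M_T^{(1)}/D$,
\begin{equation}\label{eq:tuned}
\E f(\bx_T)-f(\bphi^*)\leq\frac{4\sqrt{B_0B_1}D}{T}+\frac{\sigma DM_T^{(1)}}{T}+\frac{2D\sigma M_T^{(1/2)}}{T}.
\end{equation}
If the gradients are unbiased, then the last term may be replaced with $\sigma^2(M_T^{(1)})^2/(T\eta)$ in~\eqref{eq:main}, and with $\sigma DM_T^{(1)}/T$ in~\eqref{eq:tuned}.
\end{theorem}

For unbiased gradients, these are exactly the bounds in Theorem~1 of CMS. For general gradients, their bounds contain both versions of the last term, added together, so~\eqref{eq:main} and~\eqref{eq:tuned} are slightly stronger. The error is $O(T^{-1}\log T)$ when $m_t=(t+1)^2$. For unbiased gradients, $m_t=t+1$ already gives $O(T^{-1}\log^{1/2}T)$.

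The same argument yields a tail bound under the sub-Gaussian condition of CMS.

\begin{assumption}[Sub-Gaussian error]\label{ass:subg}
The gradients are unbiased and, for some $\sigma>0$ and all $t$, we have $\E\bigl(e^{m_t\|\be_t\|^2/\sigma^2}\mid\F_{t-1}\bigr)\leq e$.
\end{assumption}

\begin{theorem}\label{thm:tail}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:subg} hold, choose $u$ and $\eta$ as in~\eqref{eq:tuned}, and let $m_*:=\min_{t<T}m_t$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
f(\bx_T)-f(\bphi^*)\leq\frac{4\sqrt{B_0B_1}D}{T}+\frac{2\sigma DM_T^{(1)}}{T}+\frac{4\sigma DM_T^{(1)}\sqrt{\log(2/\delta)}}{T}+\frac{\sigma D\log(2/\delta)}{m_*M_T^{(1)}T}.
\]
\end{theorem}

\begin{remark}
This is the bound given by the proof of the companion Theorem~2 in CMS, with a last term that is smaller by a factor of at least four. Their statement prints the first two constants as $2$ and $1$, whereas substituting $u$ and $\eta$ into the final display of their proof gives $4$ and $2$. We do not claim the printed constants.
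\end{remark}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:box}}

\begin{proof}
The function $c\mapsto f(\bphi^*+c\bm 1)=n^{-1}\bm 1^\top\bphi^*+c+e^{-c}I(\bphi^*)$ is minimized at $c=0$, so $I(\bphi^*)=1$. Since $f(\bphi^*)\leq f\bigl((\log\Delta)\bm 1\bigr)=\log\Delta+1$, the numbers $\phi_i^*-\log\Delta$ have a non-positive sum. Let the smallest of them be $\phi_j^*-\log\Delta=-k$. Then they all lie in $[-k,(n-1)k]$, and it suffices to show that $k\leq K$.

The function $\cef[\bphi^*]-\log\Delta$ is at most $-k$ at $\bm X_j$, and at most $(n-1)k$ on $C_n$. By convexity, it is at most $-k(1-n/N)$ on the set $(1-1/N)\bm X_j+C_n/N\subseteq C_n$, which has volume $\Delta N^{-d}$. Hence
\[
1=I(\bphi^*)\geq N^{-d}e^{k(1-n/N)},\qquad\text{that is,}\qquad k(1-n/N)\leq K-1 .
\]
Finally, $N\leq2nd\{1+\log(2nd)\}\leq(2nd)^2$, so $K\leq1+2d\log(2nd)\leq N/n$. Thus $1-n/N\geq(K-1)/K>0$, and $k\leq K$.
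\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

We begin with the bound for ordinary dual averaging. It is deterministic, and the functions in it are arbitrary.

\begin{lemma}\label{lem}
For each $t$, let $G_t$ be convex and $L_t$-smooth on $\bPhi$, and let $0<\beta_0\leq\beta_1\leq\cdots$. Suppose that $\bz_0\in\bPhi$, $\bs_0=\bm0$, $\bs_{t+1}=\bs_t+\nabla G_t(\bz_t)$ and $\bz_t=P_{\bPhi}(\bz_0-\bs_t/\beta_t)$. Then, for every $\bphi\in\bPhi$,
\[
\sum_{t=0}^{T-1}\Bigl\{G_t(\bz_{t+1})-G_t(\bphi)+\frac{\beta_t-L_t}{2}\|\bz_{t+1}-\bz_t\|^2\Bigr\}\leq\frac{\beta_T}{2}\|\bphi-\bz_0\|^2 .
\]
\end{lemma}

\begin{proof}
Let $h_t(\bw):=\ip{\bs_t}{\bw-\bphi}+\frac{\beta_t}{2}\|\bw-\bz_0\|^2$. Up to an additive constant, this is $\beta_t/2$ times the squared distance from $\bw$ to $\bz_0-\bs_t/\beta_t$. The Pythagorean inequality for projections therefore gives
\begin{equation}\label{eq:proj}
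h_t(\bw)-h_t(\bz_t)\geq\frac{\beta_t}{2}\|\bw-\bz_t\|^2\qquad\text{for }\bw\in\bPhi.
\end{equation}
By convexity, $G_t(\bphi)$ lies above the tangent to $G_t$ at $\bz_t$. By smoothness, $G_t(\bz_{t+1})$ exceeds that tangent by at most $\frac{L_t}{2}\|\bz_{t+1}-\bz_t\|^2$. The $t$th summand is therefore at most
\[
\ip{\nabla G_t(\bz_t)}{\bz_{t+1}-\bphi}+\frac{\beta_t}{2}\|\bz_{t+1}-\bz_t\|^2
\leq\bigl\{h_{t+1}(\bz_{t+1})-h_t(\bz_{t+1})\bigr\}+\bigl\{h_t(\bz_{t+1})-h_t(\bz_t)\bigr\},
\]
where we used $\beta_{t+1}\geq\beta_t$ for the first term and~\eqref{eq:proj} for the second. The right-hand sides sum to $h_T(\bz_T)-h_0(\bz_0)=h_T(\bz_T)\leq h_T(\bphi)=\frac{\beta_T}{2}\|\bphi-\bz_0\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $a_t:=1/\theta_t$. The recursion for $\theta_t$ gives $a_0=1$, $a_{t+1}^2-a_{t+1}=a_t^2$ and $a_{t+1}\geq a_t+1/2$. In particular $a_t\geq1+t/2$, the sequence $u_t\leq r$ decreases, and $\beta_t=(B_1/u+\eta)a_t$ increases.

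Fix $\bphi\in\bPhi$ and a realization of the algorithm. For $\bw\in\bPhi$, define
\[
G_t(\bw):=a_t^2\bigl\{\ell_{u_t}\bigl((1-\theta_t)\bx_t+\theta_t\bw\bigr)-f(\bphi)\bigr\}+a_t\ip{\be_t}{\bw-\bphi}.
\]
This function is convex, and it is $L_t$-smooth because $a_t\theta_t=1$. Moreover,
\[
\nabla G_t(\bz_t)=a_t\bigl\{\nabla\ell_{u_t}(\by_t)+\be_t\bigr\}=\bs_{t+1}-\bs_t ,
\]
so Lemma~\ref{lem} applies, with $\beta_t-L_t=\eta a_t$.

Let $V_0:=0$ and $V_{t+1}:=a_t^2\{\ell_{u_t}(\bx_{t+1})-f(\bphi)\}$. The two values of $G_t$ in the lemma satisfy
\begin{equation}\label{eq:twovalues}
\begin{aligned}
G_t(\bz_{t+1})&=V_{t+1}+a_t\ip{\be_t}{\bz_{t+1}-\bphi},\\
G_t(\bphi)&\leq(a_t^2-a_t)\{\ell_{u_t}(\bx_t)-f(\bphi)\}+a_t\{\ell_{u_t}(\bphi)-f(\bphi)\}\leq V_t+B_0I(\bphi)u,
\end{aligned}
\end{equation}
by the convexity of $\ell_{u_t}$ and then Assumption~\ref{ass:smooth}(b) and~(a). The sum in the lemma thus telescopes, and we obtain
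\[
V_T\leq\frac{\beta_TD^2}{2}+TB_0I(\bphi)u+\sum_{t=0}^{T-1}a_t\zeta_t,\qquad\text{where}\quad
\zeta_t:=\ip{\be_t}{\bphi-\bz_{t+1}}-\frac\eta2\|\bz_{t+1}-\bz_t\|^2 .
\]
Now divide by $a_{T-1}^2=a_T(a_T-1)$, and use $f\leq\ell_{u_{T-1}}$ and $a_{T-1}\geq a_T-1\geq T/2$. With the deterministic weights $\omega_t:=a_t/a_{T-1}^2\in(0,2/T]$, this gives
\begin{equation}\label{eq:path}
f(\bx_T)-f(\bphi)\leq\frac{B_1D^2}{Tu}+\frac{4B_0I(\bphi)u}{T}+\frac{\eta D^2}{T}+\sum_{t=0}^{T-1}\omega_t\zeta_t .
\end{equation}

It remains to take expectations. We always have $\zeta_t\leq D\|\be_t\|$, so $\E\zeta_t\leq D\sigma m_t^{-1/2}$, which proves~\eqref{eq:main}. Alternatively, completing the square in $\bz_{t+1}-\bz_t$ gives
\begin{equation}\label{eq:square}
\zeta_t\leq\ip{\be_t}{\bphi-\bz_t}+\frac{\|\be_t\|^2}{2\eta}.
\end{equation}
For unbiased gradients the inner product has mean zero, since $\bz_t$ is $\F_{t-1}$-measurable. Then $\E\zeta_t\leq\sigma^2/(2\eta m_t)$, and the last term of~\eqref{eq:path} has expectation at most $\sigma^2(M_T^{(1)})^2/(T\eta)$. Both versions of~\eqref{eq:tuned} follow on substituting $u$, $\eta$ and $\bphi=\bphi^*$, by Proposition~\ref{prop:box}.
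\end{proof}

\subsection{Proof of Theorem~\ref{thm:tail}}

The moment generating function estimate below is standard \citep[see, e.g.,][]{lns2012} and also appears in CMS. Jensen's inequality takes the place of their sub-exponential analysis of $\sum_t\|\be_t\|^2$.

\begin{proof}
Write $\Lambda:=\log(2/\delta)$ and $M:=M_T^{(1)}$; all sums are over $0\leq t<T$. Suppose that $Y_t$ is $\F_t$-measurable and that $\E(e^{Y_t}\mid\F_{t-1})\leq e^{c_t}$ for constants $c_t$. Then $\E e^{\sum_t(Y_t-c_t)}\leq1$, so by Markov's inequality,
\begin{equation}\label{eq:markov}
\sum_tY_t\leq\sum_tc_t+\Lambda\qquad\text{with probability at least }1-\delta/2.
\end{equation}
We apply this to each of the two terms in~\eqref{eq:square}, with $\bphi=\bphi^*$.

First take $Y_t=m_*\|\be_t\|^2/\sigma^2$. Jensen's inequality allows $c_t=m_*/m_t\leq1$, and~\eqref{eq:markov} yields
\[
\sum_t\omega_t\frac{\|\be_t\|^2}{2\eta}\leq\frac{\sigma^2(M^2+\Lambda/m_*)}{T\eta}=\frac{\sigma DM}{T}+\frac{\sigma D\Lambda}{m_*MT}.
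\]

Next let $W_t:=m_t^{1/2}\ip{\be_t}{\bphi^*-\bz_t}/(\sigma D)$. Conditionally on $\F_{t-1}$, we have $\E W_t=0$ and $\E e^{W_t^2}\leq e$, and hence $\E e^{\lambda W_t}\leq e^{\lambda^2}$ for every $\lambda\geq0$. For $\lambda\leq1$, this follows from $e^y\leq y+e^{y^2}$ and Jensen's inequality. For $\lambda>1$, it follows from $\lambda W_t\leq(\lambda^2+W_t^2)/2$ and Jensen's inequality. Take $Y_t=\lambda_tW_t$, where $\lambda_t:=(T\omega_t/2)\Lambda^{1/2}/(Mm_t^{1/2})$. Then $\sum_t\lambda_t^2\leq\Lambda$, and~\eqref{eq:markov} yields
\[
\sum_t\omega_t\ip{\be_t}{\bphi^*-\bz_t}=\frac{2\sigma DM}{T\Lambda^{1/2}}\sum_tY_t\leq\frac{4\sigma DM\Lambda^{1/2}}{T}.
\]
Both bounds hold together with probability at least $1-\delta$. Inserting them into~\eqref{eq:path}, by way of~\eqref{eq:square}, completes the proof.
\end{proof}

\end{document}
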